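# A SHARP MOMENT THRESHOLD FOR EQUILIBRIUM POINTS OF DISCRETE-TIME LINEAR QUADRATIC GAMES WITH DEPENDENT NOISES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether almost every convex discrete-time linear quadratic game has an open-loop equilibrium point when its scalar multiplicative noise is serially dependent. "Almost every" refers to Lebesgue measure on the time-varying coefficients. Suppose that the horizon is at least three, the noises have bounded conditional moments of order $\alpha$, and the controls have moments of order $\beta$, where $2\le\beta\le\alpha$. If the state is scalar, or each player has at least twice as many controls as there are states, we prove that the answer is affirmative for all integer-valued noises if and only if $\alpha>2\beta-1$. In the other dimensions this condition remains necessary, and a horizon-dependent one is sufficient. Two examples follow. For one bounded noise, almost every game in an open set has no equilibrium point. For another noise, the solvable games in that set have full measure but are meager.

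*2020 Mathematics Subject Classification.* Primary: 91A15; Secondary: 93E20, 93C55.

*Key words and phrases.* Stochastic game, dependent noise, maximum principle, Riccati recursion, small divisors, fractional moments.

## 1. Introduction

The maximum principle (MP) reduces a convex linear quadratic (LQ) game to a linear forward-backward system; see [2] for deterministic games and [13] for stochastic differential games. This system need not be solvable. In a deterministic discrete-time game, however, failure requires a determinant to vanish, so almost every game has exactly one equilibrium point. Lambert, Martini and Ostrovsky [9] obtained generic existence and uniqueness for quadratic games with finite information structures. They extended it to linear equilibria under infinite information structures with linear conditional expectations.

Building on Lin and Zhang [10], Wu and Zhang [17] established the MP for discrete-time stochastic games whose noises need be neither independent nor centered. Two of their hypotheses motivate the present work. The first links the order $\alpha$ of the moments of the noises, the order $\beta$ of the moments of the controls and the horizon $N$. It was later found to be unnecessary for the MP with independent noises [6]; see also [8]. The second, their assumption (A), requires certain matrices in the LQ game to have bounded inverses. They solve that game for additive noise, in which case these matrices are deterministic.

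When the noise is both multiplicative and dependent, the corresponding matrices are random. They may be almost surely invertible and still come arbitrarily close to being singular. The MP then gives a unique candidate, but small divisors may prevent this candidate from being admissible. This leads to the following question.

*Which relation between $\alpha$ and $\beta$, if any, guarantees that almost every game has an equilibrium point?*

For $N\ge3$ and unrestricted real-valued noises we show that no relation does. For integer-valued noises the relation is $\alpha>2\beta-1$, provided that the state dimension $n$ and the control dimension $m$ satisfy $n=1$ or $m\ge 2n$. Thus square-integrable equilibrium points call for more than three moments of the noises, whereas two suffice under independence. For the other dimensions we prove that the critical exponent lies between $2\beta-1$ and $(3^N+1)\beta-1$.

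The main difficulty is that small divisors at different times multiply one another, while the Riccati matrices of a game are neither symmetric nor positive. We overcome it with the fractional moment method of localization theory [1], together with a one-step estimate which, in the dimensions above, is uniform over all continuations of the game.

Section 2 formulates the problem and derives its Riccati recursion. Section 3 proves existence, and Section 4 proves sharpness. Section 5 contains the examples, and Section 6 compares the results with earlier work.

## 2. Maximum principle and Riccati recursion for the game

### 2.1. Preliminaries and formulation of the problem

We write $|\cdot|$ for the Euclidean and operator norms. The value of a constant $C$ may change between occurrences. Put $\mathcal T=\{0,\dots,N-1\}$ and $\rho(w)=(1+w^2)^{1/2}$.

Let $\{W_k,k\in\mathcal T\}$ be real random variables, let $\mathcal F_0$ be trivial, and let $\mathcal F_k=\sigma\{W_0,\dots,W_{k-1}\}$. Our standing assumption is the following.

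**(H1)** $2\le\beta\le\alpha<\infty$, and $\mathbb E[|W_k|^\alpha\mid\mathcal F_k]\le C$ for all $k\in\mathcal T$.

A control $u_i=\{u_{i,k},k\in\mathcal T\}$ of player $i=1,2$ is *admissible* if $u_{i,k}\in L^\beta(\Omega,\mathcal F_k,\mathbb R^m)$ for each $k$. The state starts from $X_0=x_0\in\mathbb R^n$ and satisfies
$$
X_{k+1}=(A_kX_k+B_{1,k}u_{1,k}+B_{2,k}u_{2,k})+(D_kX_k+E_{1,k}u_{1,k}+E_{2,k}u_{2,k})W_k. \tag{1}
$$
Player $i$ minimizes
$$
J_i(u_1,u_2)=\frac12\mathbb E\Big[\sum_{k=0}^N\langle G_{i,k}X_k,X_k\rangle+\sum_{k\in\mathcal T}\langle L_{i,k}u_{i,k},u_{i,k}\rangle\Big].
$$
All coefficients are deterministic. The weights are symmetric, with $G_{i,k}\ge0$ and $L_{i,k}>0$. An *equilibrium point* is an admissible pair in which each control minimizes its player's cost when the other control process is held fixed. Weights on the opponent's control would not affect this notion and are omitted.

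A *game* $\theta$ is a choice of $x_0$ and of all the coefficients. The games form a convex subset of a Euclidean space, with nonempty interior. "Almost every game" refers to Lebesgue measure on this set, the noise being fixed.

Set
$$
a_k=\begin{pmatrix}A_k\\ D_k\end{pmatrix},\quad b_{i,k}=\begin{pmatrix}B_{i,k}\\ E_{i,k}\end{pmatrix},\quad b_k=(b_{1,k},\,b_{2,k}),\quad u_k=\begin{pmatrix}u_{1,k}\\ u_{2,k}\end{pmatrix},
$$
and let $L_k=\operatorname{diag}(L_{1,k},L_{2,k})$ and $\Xi_k=(I_n,\,W_kI_n)$. Then $|\Xi_k|=\rho(W_k)$, and (1) becomes
$$
X_{k+1}=\Xi_kY_k,\qquad Y_k=a_kX_k+b_ku_k. \tag{2}
$$
Conditioning on $\mathcal F_k$ shows that $X_k,Y_k\in L^\beta$ for admissible controls.

### 2.2. The adjoint equation

For $i=1,2$, define
$$
\lambda_{i,N}=G_{i,N}X_N,\qquad Z_{i,k}=\mathbb E[\Xi_k^\top\lambda_{i,k+1}\mid\mathcal F_k],\qquad \lambda_{i,k}=G_{i,k}X_k+a_k^\top Z_{i,k}. \tag{3}
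$$
The two halves of $Z_{i,k}$ are the adjoint variables $P_{i,k}$ and $Q_{i,k}$ of [17]. The next lemma is the MP of that paper in the LQ case. We include a proof because only (H1) is assumed here.

**Lemma 2.1.** *An admissible pair is an equilibrium point if and only if*
$$
L_{i,k}u_{i,k}+b_{i,k}^\top Z_{i,k}=0,\qquad i=1,2,\quad k\in\mathcal T. \tag{4}
$$
*Moreover, the set $\mathcal E$ of games having an equilibrium point is a countable union of relatively closed sets.*

*Proof.* The conditional Cauchy–Schwarz inequality gives $|Z_{i,k}|^2\le C\,\mathbb E[|\lambda_{i,k+1}|^2\mid\mathcal F_k]$. Hence (3) has a square-integrable solution.

Let $\nu$ be an admissible variation of $u_i$, and $\widehat X$ the resulting variation of the state. By (2) and (3),
$$
\mathbb E\langle\lambda_{i,k+1},\widehat X_{k+1}\rangle=\mathbb E\langle\lambda_{i,k}-G_{i,k}X_k,\widehat X_k\rangle+\mathbb E\langle b_{i,k}^\top Z_{i,k},\nu_k\rangle .
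$$
Summing over $k$, we find that the derivative of $J_i$ in the direction $\nu$ is
$$
\sum_{k\in\mathcal T}\mathbb E\langle L_{i,k}u_{i,k}+b_{i,k}^\top Z_{i,k},\nu_k\rangle.
$$
Since $J_i$ is convex in $u_i$ and every bounded adapted $\nu$ is allowed, the first assertion follows.

Equation (4) has the form $T(\theta)u=c(\theta)$, where the bounded operator $T(\theta):L^\beta\to L^2$ and the vector $c(\theta)$ are norm-continuous in $\theta$. Balls of $L^\beta$ are weakly sequentially compact. Therefore the set $\mathcal E_r$ of games having an equilibrium point of norm at most $r$ is closed, and $\mathcal E=\bigcup_{r\in\mathbb N}\mathcal E_r$. ∎

### 2.3. The Riccati recursion

Starting from $K_{i,N}=G_{i,N}$, consider
$$
\begin{aligned}
&M_{i,k}=\mathbb E[\Xi_k^\top K_{i,k+1}\Xi_k\mid\mathcal F_k],\qquad H_k=\begin{pmatrix}b_{1,k}^\top M_{1,k}\\ b_{2,k}^\top M_{2,k}\end{pmatrix},\\
&\Lambda_k=L_k+H_kb_k,\qquad \Gamma_k=\Lambda_k^{-1}H_k,\\
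&K_{i,k}=G_{i,k}+a_k^\top M_{i,k}(I_{2n}-b_k\Gamma_k)a_k .
\end{aligned}\tag{5}
$$
Recursions of this type appear in [16]. We call (5) *regular from time $j$* if, for $k=N-1,\dots,j$, almost surely
$$
\mu_k:=\mathbb E\big[\rho(W_k)^2(|K_{1,k+1}|+|K_{2,k+1}|)\mid\mathcal F_k\big]<\infty\quad\text{and}\quad\det\Lambda_k\ne0 .
$$
In that case $|M_{i,k}|\le\mu_k$. Neither boundedness nor unconditional integrability is required.

**Lemma 2.2.** *Let (5) be regular from time $j$. Suppose that $X_j\in L^\beta(\Omega,\mathcal F_j,\mathbb R^n)$, and that admissible controls satisfy (2)–(4) for $k\ge j$. Then*
$$
u_k=-\Gamma_ka_kX_k,\qquad\lambda_{i,k}=K_{i,k}X_k,\qquad j\le k<N. \tag{6}
$$
*If $j=0$, there is at most one equilibrium point, and there is one exactly when the control generated by the feedback in (6) is admissible.*

*Proof.* Suppose that $\lambda_{i,k+1}=K_{i,k+1}X_{k+1}$, as is true for $k=N-1$. Localizing on the $\mathcal F_k$-events $\{\mu_k+|Y_k|\le r\}$ gives $Z_{i,k}=M_{i,k}Y_k$. Thus (4) at time $k$ is equivalent to $\Lambda_ku_k+H_ka_kX_k=0$. When this holds, (3) and (5) give $\lambda_{i,k}=K_{i,k}X_k$. Backward induction proves (6), and it also proves that the feedback control satisfies (4) if it is admissible. ∎

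For comparison, we record what happens without dependence.

**Proposition 1.** *If the noises are independent, almost every game has a unique equilibrium point. If in addition $n=1$, every game has a unique equilibrium point.*

*Proof.* All matrices in (5) are deterministic, so regularity implies admissibility of (6). Since $H_k$ does not depend on $L_k$, the determinant of $\Lambda_k$ is a nonzero polynomial in $L_k$. This proves the first assertion.

Let $n=1$, and assume inductively that $K_{i,k+1}\ge0$. Then $M_{i,k}=K_{i,k+1}\Sigma$ with $\Sigma=\mathbb E[\Xi_k^\top\Xi_k]\ge0$. Put
$$
S=\sum_{i=1}^2K_{i,k+1}b_{i,k}L_{i,k}^{-1}b_{i,k}^\top\ge0 .
$$
We have $\det\Lambda_k=\det L_k\det(I+S\Sigma)>0$ and $I-b_k\Gamma_k=(I+S\Sigma)^{-1}$. Since
$$
\Sigma(I+S\Sigma)^{-1}=\Sigma^{1/2}(I+\Sigma^{1/2}S\Sigma^{1/2})^{-1}\Sigma^{1/2}\ge0,
$$
it follows that $K_{i,k}\ge0$. ∎

## 3. Existence of the equilibrium point for almost every game

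### 3.1. Two averaging estimates

A *box* is a product of nondegenerate compact intervals in the independent entries of the matrices concerned. We write $\operatorname{Av}$ for the normalized Lebesgue integral over a box. For a fixed interval and $0<t<1$,
$$
\sup_{z\in\mathbb C}\operatorname{Av}_x|x-z|^{-t}<\infty. \tag{7}
$$
We also use repeatedly that $(\sum_j x_j)^t\le\sum_j x_j^t$ for $x_j\ge0$.

For symmetric $T$, estimates like the next one are known; see [4]. We need it without symmetry.

**Lemma 3.1.** *Let $0<t<1$, and let $L$ range over a box of symmetric matrices. There is a constant $C$ such that $\operatorname{Av}|(L+T)^{-1}|^t\le C$ for every real square matrix $T$ of the same size.*

*Proof.* For almost every $L$, all principal submatrices of $L+T$ are invertible. Put $R=(L+T)^{-1}$. The Schur complement formula gives $R_{jj}=(L_{jj}+c)^{-1}$, where $c$ does not depend on $L_{jj}$. So (7) bounds the diagonal entries.

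For $j\ne l$, put $z=L_{jl}$. The principal submatrix of $R$ with indices $j,l$ is the inverse of
$$
\begin{pmatrix}L_{jj}+c_1&z+c_2\\ z+c_3&L_{ll}+c_4\end{pmatrix},
$$
where $c_1,\dots,c_4$ do not depend on $z$. The determinant of this matrix has the form $\delta(z)=-(z-z_1)(z-z_2)$ with $z_1,z_2\in\mathbb C$, and
$$
R_{jl}+R_{lj}=\frac{\delta'(z)}{\delta(z)},\qquad R_{jl}R_{lj}=R_{jj}R_{ll}-\frac1{\delta(z)} .
$$
Each root of $x^2-px+q$ has modulus at most $|p|+|q|^{1/2}$. Consequently
$$
|R_{jl}|\le|R_{jj}|+|R_{ll}|+\frac2{|z-z_1|}+\frac2{|z-z_2|},
$$
and (7) applies again. ∎

We now estimate one step of (5), omitting the time index. Let $M_1,M_2$ be real $2n\times2n$ matrices of norm at most $\mu$, and define $H,\Lambda,\Gamma$ by (5). Consider the following rank condition.

**(R)** Either $m\ge2n$ and both $b_1$ and $b_2$ have rank $2n$, or $n=m=1$ and $\det b\ne0$.

When $n=1$ or $m\ge2n$, this condition defines an open set of full measure.

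**Lemma 3.2.** *Let $0<t<1$. The matrix $\Lambda$ is invertible for almost every $(L_1,L_2)$, and the following estimates hold with constants independent of $M_1,M_2$.*

*(i) If $b$ is fixed and $(L_1,L_2)$ ranges over a box, then $\operatorname{Av}(1+|\Gamma|)^t\le C(1+\mu)^{2t}$.*

*(ii) Let $(b,L_1,L_2)$ range over a box on which (R) holds. If $n=m=1$, assume also that $M_1,M_2$ are symmetric. Then $\operatorname{Av}(1+|\Gamma|)^t\le C$.*

*Proof.* Invertibility holds because $\det\Lambda$ is a nonzero polynomial in $(L_1,L_2)$. Put $T_{ij}=b_i^\top M_ib_j$ and $\Lambda_{ii}=L_i+T_{ii}$. Almost everywhere, the second block column of $\Lambda^{-1}$ equals
$$
\begin{pmatrix}-\Lambda_{11}^{-1}b_1^\top M_1b_2\\ I_m\end{pmatrix}\big(L_2+T_{22}-T_{21}\Lambda_{11}^{-1}T_{12}\big)^{-1}.
$$
The first factor does not depend on $L_2$. We integrate in $L_2$ by Lemma 3.1, and treat the first block column in the same way with the players exchanged. This yields
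$$
\operatorname{Av}|\Lambda^{-1}|^t\le C\Big(1+\sum_{i=1}^2\operatorname{Av}|\Lambda_{ii}^{-1}b_i^\top M_i|^t\Big). \tag{8}
$$
By Lemma 3.1, the right side is at most $C(1+\mu)^t$. Since $|H|\le C\mu$, (i) follows.

For (ii), we bound the right side of (8) uniformly. If $m\ge2n$, then $b_i$ has a right inverse $b_i^+$ which is bounded on the box. Thus
$$
\Lambda_{ii}^{-1}b_i^\top M_i=(I_m-\Lambda_{ii}^{-1}L_i)b_i^+,
$$
and Lemma 3.1 applies. If $n=m=1$, the symmetry of $M_i$ gives
$$
\Lambda_{ii}^{-1}b_i^\top M_i=\frac{(\nabla_{b_i}\Lambda_{ii})^\top}{2\Lambda_{ii}} .
$$
Each component is half the logarithmic derivative of a polynomial of degree at most two in one coordinate $x$ of $b_i$. This polynomial is nonzero for almost all values of the other variables. The component is therefore bounded by a sum of at most two terms $|x-z|^{-1}$, and (7) applies.

In both cases $\operatorname{Av}|\Lambda^{-1}|^t\le C$, and $b$ has a bounded right inverse $b^+$. Since $Hb=\Lambda-L$, we have
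$$
\Gamma=(I_{2m}-\Lambda^{-1}L)b^+,
$$
which proves (ii). ∎

### 3.2. The existence theorem

Suppose that the noises take countably many values. For a history $\omega=(w_0,\dots,w_{k-1})$ of positive probability, put
$$
p_k(w|\omega)=\mathbb P(W_k=w\mid\omega),\qquad q_k(w|\omega)=p_k(w|\omega)^{1/\beta}\rho(w).
$$
For $0<s<1$, we introduce the following assumption.

**(H2)$_s$** The noises take countably many values, and $\sup_{k,\omega}\sum_wq_k(w|\omega)^s<\infty$.

Under this assumption $q_k$ is bounded, and $p_k\rho^2\le q_k^\beta\le Cq_k$. Hence
$$
\sup_{k,\omega}\sum_w\big(p_k(w|\omega)\rho(w)^2\big)^t<\infty\qquad\text{for every }t\ge s. \tag{9}
$$

**Theorem 3.3.** *(i) Suppose that $n=1$ or $m\ge2n$, and that (H2)$_s$ holds for some $s<1$. Then almost every game has a unique equilibrium point, given by (6).*

*(ii) Let $n,m$ be arbitrary, and suppose that (H2)$_s$ holds for some $s<3^{-N}$. Fix all data other than the control weights. Then the same conclusion holds for almost every $\{L_{i,k}\}$.*

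*Proof.* We prove (i) in Parts 1 and 2, and (ii) in Part 3.

**Part 1.** Fix $x_0$ and the terminal weights. For each $k\in\mathcal T$, let the coefficients $\theta_k$ of time $k$ range over a box on which (R) holds. Countably many products of such boxes cover almost all choices of $(\theta_0,\dots,\theta_{N-1})$, so it suffices to work on one product. All quantities below are Borel functions of the data.

We show by backward induction that, for almost all coefficients, (5) is regular from time $k$, and that
$$
\sup_\omega\operatorname{Av}|K_{i,k}(\omega)|^s<\infty. \tag{10}
$$
This is clear for $k=N$. If it holds for $k+1$, then (9) gives
$$
\operatorname{Av}\mu_k(\omega)^s\le\sum_{i,w}\big(p_k(w|\omega)\rho(w)^2\big)^s\operatorname{Av}|K_{i,k+1}(\omega,w)|^s\le C. \tag{11}
$$
In particular, $\mu_k(\omega)$ is finite almost everywhere.

Both $\mu_k(\omega)$ and $M_{i,k}(\omega)$ depend only on $\theta_{k+1},\dots,\theta_{N-1}$. If $n=1$, then $M_{i,k}(\omega)$ is symmetric, because $K_{i,k+1}$ is scalar. By Lemma 3.2, $\Lambda_k(\omega)$ is invertible almost everywhere, and
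$$
\operatorname{Av}_{\theta_k}(1+|\Gamma_k(\omega)|)^s\le C \tag{12}
$$
uniformly in $\omega$ and in the later coefficients. Moreover, (5) implies
$$
|K_{i,k}|\le C(1+\mu_k)(1+|\Gamma_k|). \tag{13}
$$
Integrating the $s$-th power of (13) first in $\theta_k$, and then using (11), we obtain (10). Since there are only countably many histories, their exceptional null sets can be discarded simultaneously.

**Part 2.** Let $u$ be generated by (6). For $\omega=(w_0,\dots,w_{k-1})$, let $\omega^j$ be its initial segment of length $j$. By (2),
$$
|u_k(\omega)|\le C\,\Pi_k(\omega)\prod_{j<k}\rho(w_j),\qquad \Pi_k(\omega):=\prod_{j\le k}\big(1+|\Gamma_j(\omega^j)|\big).
$$
The matrix $\Gamma_j$ does not depend on $\theta_0,\dots,\theta_{j-1}$. We may therefore apply (12) successively in $\theta_0,\theta_1,\dots,\theta_k$ to get
$$
\sup_{k,\omega}\operatorname{Av}\Pi_k(\omega)^s<\infty. \tag{14}
$$
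Since $s/\beta<1$, it follows from (14) and (H2)$_s$ that
$$
\operatorname{Av}\big(\mathbb E|u_k|^\beta\big)^{s/\beta}\le\sum_\omega\mathbb P(\omega)^{s/\beta}\operatorname{Av}|u_k(\omega)|^s\le C\sum_\omega\prod_{j<k}q_j(w_j|\omega^j)^s<\infty. \tag{15}
$$
Thus $u$ is admissible for almost all coefficients, and Lemma 2.2 proves (i).

**Part 3.** Now average over boxes of control weights only. Put $s_k=3^ks$, so that $s\le s_k<1$ for $0\le k\le N$. We repeat the induction of Part 1 with (10) replaced by
$$
\sup_\omega\operatorname{Av}|K_{i,k}(\omega)|^{s_k}<\infty.
$$
The hypothesis at $k+1$ gives $\operatorname{Av}\mu_k^{s_{k+1}}\le C$, as in (11). By Lemma 3.2(i) and (13), uniformly in the history,
$$
\operatorname{Av}|K_{i,k}|^{s_k}\le C\operatorname{Av}(1+\mu_k)^{3s_k}\le C,\qquad\operatorname{Av}(1+|\Gamma_k|)^{s_{k+1}/2}\le C.
$$
This closes the induction. Since $\sum_{k\in\mathcal T}2/s_{k+1}<1/s$, Hölder's inequality gives (14). Then (15) completes the proof. ∎

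**Remark 1.** Part (ii) also holds when a term $C_k+F_kW_k$, with deterministic $C_k,F_k$, is added to (1). Indeed, appending a coordinate identically equal to $1$ to the state restores the form (1), and (ii) places no restriction on the system matrices.

## 4. Nonexistence and the sharp threshold

Throughout this section $N\ge3$, while $n$ and $m$ are arbitrary.

### 4.1. An open set of games with small divisors

Let $\mathbb E|W_0|^\alpha<\infty$, let $\varphi:\mathbb R\to[\frac14,\frac12]$ be a Borel function, and put $V=\varphi(W_0)$. Define the remaining noises by
$$
\begin{gathered}
\mathbb P(W_1=1\mid W_0)=\mathbb P(W_1=-1\mid W_0)=\frac V2,\qquad\mathbb P(W_1=0\mid W_0)=1-V,\\
W_k=\varepsilon_kW_{k-1},\qquad k\ge2,
\end{gathered}\tag{16}
$$
where the $\varepsilon_k$ are fair signs, independent of one another and of $(W_0,W_1)$. This is a Markov chain satisfying (H1). If $\mathbb EW_0=0$, it is also a martingale difference sequence.

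Let $\eta$ denote the coefficients of all times $k\ge1$, including the terminal weights. Let $\mathbf e$ denote a matrix of the required size whose $(1,1)$ entry is $1$ and whose other entries vanish. Define $\eta^0$ by $L_{i,k}=I_m$ and
$$
G_{1,2}=G_{2,3}=100\mathbf e,\qquad A_1=D_1=D_2=\mathbf e,\qquad B_{1,1}=E_{1,1}=E_{2,1}=\mathbf e,\qquad B_{2,1}=2\mathbf e,
$$
with all other coefficients equal to zero.

For $k\ge2$ we have $\mathbb E[W_k\mid\mathcal F_k]=0$ and $W_k^2=W_1^2$. So the matrices in (5) at these times depend only on $\eta$ and on $W_1^2\in\{0,1\}$. At $\eta^0$ we have $\Lambda_k=I_{2m}$ for $k\ge2$. Hence, near $\eta^0$, the recursion is regular from time $2$, and its matrices are smooth in $\eta$. Writing $K_i^{(0)},K_i^{(1)}$ for the two values of $K_{i,2}$, we get
$$
M_{i,1}=\operatorname{diag}\big((1-V)K_i^{(0)}+VK_i^{(1)},\ VK_i^{(1)}\big).
$$
Denote by $\Delta(\eta,v)$ the value of $\det\Lambda_1$ at $V=v$. Denote by $\kappa(\eta,v)$ the $(m+1,1)$ entry of $\operatorname{adj}(\Lambda_1)H_1a_1$ at $V=v$. Both functions are smooth, and neither depends on $\varphi$ or on the law of $W_0$.

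At $\eta^0$, we have $K_{1,2}=100\mathbf e$ and $K_{2,2}=100W_1^2\mathbf e$. On the control coordinates $1$ and $m+1$, the matrix $\Lambda_1$ and the first column of $H_1a_1$ are
$$
\begin{pmatrix}101+100v&200+100v\\ 300v&1+500v\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}100+100v\\ 300v\end{pmatrix}.
$$
On the other coordinates $\Lambda_1$ is the identity. Therefore
$$
\Delta(\eta^0,v)=20000v^2-9400v+101,\qquad\kappa(\eta^0,v)=300v .
$$
The first polynomial equals $-999$ at $v=\frac14$ and $401$ at $v=\frac12$, and its derivative is at least $600$ between these points. Thus, on a small ball around $\eta^0$,
$$
\Delta(\eta,\tfrac14)<0<\Delta(\eta,\tfrac12),\qquad1\le\partial_v\Delta(\eta,v)\le C,\qquad\kappa(\eta,v)\ge1,\qquad v\in[\tfrac14,\tfrac12].
$$
Let $\mathcal O'$ be the part of the open ball in which all weights are positive definite. For $\eta\in\mathcal O'$, the function $\Delta(\eta,\cdot)$ has a unique zero $v^*(\eta)\in(\frac14,\frac12)$. This zero is continuous in $\eta$, and
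$$
|v-v^*(\eta)|\le|\Delta(\eta,v)|\le C|v-v^*(\eta)|,\qquad v\in[\tfrac14,\tfrac12]. \tag{17}
$$
Every level set of $v^*$ is null, since $\Delta$ is a nonzero polynomial in $L_1$ when the other variables are fixed.

Let $\mathcal O$ be the nonempty open set of games with $\eta\in\mathcal O'$, $x_0\ne0$ and $G_{i,0}>0$. Finally, define
$$
\mathcal I(v)=\mathbb E\,\frac{\rho(W_0)^\beta}{|V-v|^\beta}\in(0,\infty].
$$

**Lemma 4.1.** *Consider the noise (16) and games in $\mathcal O$. Fix $\eta\in\mathcal O'$ with $\mathbb P(V=v^*(\eta))=0$, and write $v^*=v^*(\eta)$.*

*(i) If $\mathcal I(v^*)<\infty$, then, whatever the remaining data, there is a unique equilibrium point for almost every $(L_{1,0},L_{2,0})$.*

*(ii) If $\mathcal I(v^*)=\infty$, then, whatever the remaining data, the matrices $a_0$ for which an equilibrium point exists lie in a proper linear subspace.*

*Consequently, for almost every game in $\mathcal O$, an equilibrium point exists if and only if $\mathcal I(v^*(\eta))<\infty$.*

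*Proof.* By (17), the recursion is regular from time $1$, and $|\Gamma_1|+|K_{i,1}|\le C|V-v^*|^{-1}$.

In case (i), we have $\mu_0\le C\mathcal I(v^*)<\infty$, and $\Lambda_0$ is invertible for almost every $L_0$. The feedback control satisfies $|u_k|\le C\rho(W_0)|V-v^*|^{-1}$ for $k\ge1$. It is therefore admissible, and Lemma 2.2 applies.

In case (ii), the recursion may be undefined at time $0$, so we count dimensions instead. Replace $a_0x_0$ in (2) by a free vector $f\in\mathbb R^{2n}$, so that $Y_0=f+b_0u_0$. Let $\mathcal S$ be the vector space of pairs $(f,u)$ for which $u$ is admissible and (4) holds.

The linear map $\mathcal S\ni(f,u)\mapsto Y_0\in\mathbb R^{2n}$ is injective. Indeed, $Y_0=0$ gives $X_1=0$. Lemma 2.2 then gives $u_k=0$ for $k\ge1$ and $\lambda_{i,1}=0$. Hence $Z_{i,0}=0$, so $u_0=0$ and $f=0$.

This map is not surjective. Let $e_1$ be the first coordinate vector of $\mathbb R^n$. The values $Y_0=(e_1,0)$ and $Y_0=(0,e_1)$ give $X_1=e_1$ and $X_1=W_0e_1$. By (6), (17) and $\kappa\ge1$, the corresponding controls at time $1$ have norms at least
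$$
\frac{1}{C|V-v^*|}\qquad\text{and}\qquad\frac{|W_0|}{C|V-v^*|},
$$
respectively. They cannot both belong to $L^\beta$, because $\mathcal I(v^*)=\infty$.

Thus $\dim\mathcal S<2n$, and the vectors $f$ occurring in $\mathcal S$ form a proper subspace. Since $x_0\ne0$, the map $a_0\mapsto a_0x_0$ is onto $\mathbb R^{2n}$. This proves (ii).

The law of $V$ has at most countably many atoms, and the level sets of $v^*$ are null. So the hypothesis on $\eta$ holds almost everywhere. The last assertion follows from Fubini's theorem, since $\mathcal E$ is a Borel set by Lemma 2.1. ∎

### 4.2. The threshold

The next result shows that the exponent in Theorem 3.3(i) cannot be taken larger than one.

**Theorem 4.2.** *Let $W_0$ have law $\pi$, with $\mathbb E|W_0|^\alpha<\infty$. Suppose that either $\pi$ is not purely atomic, or*
$$
\sum_w\pi(\{w\})^{1/\beta}\rho(w)=\infty. \tag{18}
$$
*Then $\varphi$ in (16) can be chosen so that almost every game in $\mathcal O$ has no equilibrium point.*

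*Proof.* There are disjoint Borel sets $S_1,S_2,\dots$ such that
$$
r_j:=\Big(\int_{S_j}\rho^\beta\,d\pi\Big)^{1/\beta}>0,\qquad\sum_jr_j=\infty.
$$
Under (18), take the atoms. Otherwise, take sets of masses $cj^{-\beta}$ in the nonatomic part, with $c>0$ small. In either case $r_j\to0$, because $\sum_jr_j^\beta<\infty$.

Put
$$
v_j=\tfrac14+\big((r_1+\dots+r_j)\bmod\tfrac14\big).
$$
Let $\varphi=v_j$ on $S_j$, and $\varphi=\frac14$ elsewhere. Fix $v\in(\frac14,\frac12)$. The partial sums of $\{r_j\}$ cross each level $v-\frac14+\frac l4$, $l\in\mathbb N$, and a crossing at step $j$ overshoots by less than $r_j$. Since $r_j<\frac12-v$ for large $j$, we have $|v_j-v|\le r_j$ for infinitely many $j$. Hence
$$
\mathcal I(v)\ge\sum_j\frac{r_j^\beta}{|v_j-v|^\beta}=\infty.
$$
Lemma 4.1 finishes the proof. ∎

We can now answer the question of the introduction.

**Theorem 4.3.** *Let $N\ge3$ and $2\le\beta\le\alpha$. Consider the following statement.*

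**(P)** *For every integer-valued noise satisfying (H1), almost every game with state equation (1) has a unique equilibrium point.*

*(i) If $n=1$ or $m\ge2n$, then (P) holds if and only if $\alpha>2\beta-1$.*

*(ii) For arbitrary $n,m$, (P) holds if $\alpha>(3^N+1)\beta-1$.*

*(iii) For arbitrary $n,m$, (P) fails if $\alpha\le2\beta-1$. More precisely, there is an integer-valued Markov martingale difference sequence satisfying (H1) for which almost every game in $\mathcal O$ has no equilibrium point.*

*Proof.* For an integer-valued noise and $0<s<1$, Hölder's inequality gives
$$
\sum_wq_k(w|\omega)^s\le\Big(\sum_wp_k(w|\omega)\rho(w)^\alpha\Big)^{s/\beta}\Big(\sum_{w\in\mathbb Z}\rho(w)^{-\frac{(\alpha-\beta)s}{\beta-s}}\Big)^{1-s/\beta}.
$$
The first factor is bounded by (H1). The second is finite when
$$
s>\frac{\beta}{\alpha-\beta+1}.
$$
Such an $s$ can be chosen below $1$ if $\alpha>2\beta-1$, and below $3^{-N}$ if $\alpha>(3^N+1)\beta-1$. Theorem 3.3 now gives (ii) and the sufficiency in (i).

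For (iii), and hence for the necessity in (i), take the symmetric law
$$
\pi(\{w\})=c\,|w|^{-2\beta}(\log|w|)^{-\beta},\qquad w\in\mathbb Z,\quad|w|\ge2.
$$
Its moment of order $2\beta-1$ is finite, because $\sum_{w\ge2}w^{-1}(\log w)^{-\beta}<\infty$. It satisfies (18), because $\sum_{w\ge2}(w\log w)^{-1}=\infty$. Theorem 4.2 applies. ∎

**Remark 2.** The exponents in [17] satisfy $\alpha\ge N+1$ and $\beta=2\alpha/(\alpha-N+1)$. For these, $\alpha>2\beta-1$ is equivalent to $\alpha^2-(N+2)\alpha-(N-1)>0$. Thus, for $N\ge3$, (P) fails when $N+1\le\alpha\le N+2$. In the dimensions of Theorem 4.3(i), it holds when $\alpha\ge N+3$.

## 5. Examples

Both examples use the noise (16), with $N\ge3$, $\beta\ge2$ and arbitrary $n,m$.

### 5.1. Example 1

Let $W_0$ be uniform on $[-1,1]$, and let $V=(3+W_0)/8$. The noises are martingale differences bounded by $1$, so (H1) holds for every $\alpha\ge\beta$. Since $V$ is uniform on $[\frac14,\frac12]$, the function $\mathcal I$ is infinite throughout this interval. Lemma 4.1 gives the following result.

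**Proposition 2.** *For this noise, almost every game in $\mathcal O$ has no equilibrium point.*

Hence no moment condition suffices for general real-valued noises. For $n=1$, the failure is due entirely to dependence. If the noises are replaced by independent ones with the same marginal laws, then every game has a unique equilibrium point, by Proposition 1.

### 5.2. Example 2

Let $\mathbb P(W_0=w)=\frac13\,2^{-|w|}$ for $w\in\mathbb Z$, and choose $\varphi$ so that $\varphi(\mathbb Z)$ is dense in $[\frac14,\frac12]$.

**Proposition 3.** *For this noise, almost every game has a unique equilibrium point. Nevertheless, $\mathcal E\cap\mathcal O$ is meager, and there is no game in $\mathcal O$ for which $\Lambda_1$ has an essentially bounded inverse.*

*Proof.* The noises are integer-valued and satisfy (H1) for all large $\alpha$. So the first assertion follows from Theorem 4.3(ii). By (17) and the density of $\varphi(\mathbb Z)$, the essential infimum of $|\det\Lambda_1|$ is zero for every game in $\mathcal O$. This proves the last assertion.

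By Fatou's lemma, $\mathcal I$ is lower semicontinuous. Thus $\{\mathcal I=\infty\}$ is a $G_\delta$ set, and it contains $\varphi(\mathbb Z)$. By Baire's theorem, $\{\mathcal I=\infty\}\setminus\varphi(\mathbb Z)$ is still dense in $[\frac14,\frac12]$.

The function $v^*$ is continuous and has null level sets, so it maps every ball in $\mathcal O'$ onto a nondegenerate interval. Therefore Lemma 4.1(ii) applies to a dense set of $\eta$. It follows that $\mathcal E\cap\mathcal O$ has empty interior. By Lemma 2.1, it is a countable union of relatively closed sets, each of which is then nowhere dense. ∎

## 6. Comparisons and concluding remarks

The closest works on games are [17], [16] and [9]. When $D_k=E_{i,k}=0$, we have $\det\Lambda_k=\det L_k\det\Phi_k$, where $\Phi_k$ is the matrix in assumption (A) of [17]. Example 2 shows that the direct analogue of (A) for multiplicative noise can fail throughout an open set in which almost every game is uniquely solvable.

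Wu, Li and Meng [16] characterize open-loop equilibria of games with random coefficients, and they list verifiable solvability conditions for their Riccati equations among the remaining problems. Theorem 3.3 gives an almost-everywhere solvability result when the randomness of the recursion comes from dependent noises. It requires neither the finiteness or linearity assumptions of [9] nor a monotonicity condition such as that of [14]. Nonexistence on a residual set of terminal payoffs was found for a different, continuous-time game in [15].

Several ideas used here come from spectral theory. Averaging fractional powers of resolvents is the method of Aizenman and Molchanov [1]. For $\beta=2$, the function $\mathcal I$ has the form of the integral in the Simon–Wolff criterion [12], and the sum in (18) is analogous to the summability condition of Howland [7]. The contrast between measure and category in Example 2 follows the pattern found for rank-one perturbations in [3] and [5]; see also [11]. Those results concern self-adjoint operators. The steps specific to games are the uniform estimate of Lemma 3.2, its propagation through (5), and the construction of small divisors from positive definite costs.

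Some questions remain. For $n\ge2$ and $m<2n$ we have not determined the threshold, and we do not know whether it depends on $N$. With affine terms in the state equation, only the horizon-dependent sufficient condition has been proved. Finally, the proofs vary the coefficients of different times independently, so they do not settle the corresponding question for time-invariant games.
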